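# Sparse Polynomials Are Harder to Test over Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas et al. [10] showed that $s$-sparse polynomials over $\mathbb F_q$ can be tested with $\tilde O((sq)^4/\epsilon^2)$ queries. Over $\mathbb F_2$ the query complexity at constant $\epsilon$ is now known to be $\tilde\Theta(s)$. We prove that this near-linear bound fails over large fields.

For every $\delta>0$ there is a constant $\epsilon>0$, independent of the field, such that for large $s$ every adaptive two-sided tester over $\mathbb F_q$ needs $s^{1-\delta}\min\{q,\sqrt s\}$ queries. In particular, $s^{3/2-\delta}$ queries are necessary once $q\ge\sqrt s$. We also derive an $\tilde O(sq/\epsilon)$ upper bound from known tools, so for $q\le\sqrt s$ the lower bound is optimal up to a factor $s^{\delta}\,\mathrm{polylog}(s)$.

The proof is a reduction from Gap Hamming in which the players may communicate far more than their input length, but hide their inputs behind private random polynomials.

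## 1. Introduction

Consider a black box computing a function $f:\mathbb F_q^n\to\mathbb F_q$. We want to decide whether $f$ is a polynomial with at most $s$ monomials or is $\epsilon$-far from all such polynomials. Should the number of queries grow with $q$?

There is a reason to suspect that it might. A monomial in $q$ variables is nonzero with constant probability, so $f$ can depend noticeably on $sq$ variables. On the other hand, a tester does not have to learn $f$, and a larger field gives more informative answers. We show that the field size does matter, and that a linear dependence on it is essentially necessary up to $q=\sqrt s$.

**Previous work on testing sparse polynomials.** Diakonikolas, Lee, Matulef, Onak, Rubinfeld, Servedio and Wan [10] used implicit learning to obtain a tester with $\tilde O((sq)^4/\epsilon^2)$ queries. For fields of constant size they proved a non-adaptive lower bound of $\tilde\Omega(\sqrt s)$, at a distance that depends on the field.

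Later work concentrated on $\mathbb F_2$. Chakraborty, García-Soriano and Matsliah [9] gave a tester with $\tilde O(s/\epsilon^2)$ queries, and the running time and the dependence on small $\epsilon$ were improved in [5, 6, 7]. Blais, Brody and Matulef [4] proved an adaptive $\Omega(s)$ lower bound, which Sağlam's work [14] raises to $\Omega(s\log s)$.

Over sufficiently large fields, Grigorescu, Jung and Rubinfeld [11] decide sparsity with $O(s)$ queries under a promise on the degree of $f$. A real-valued variant is studied in [2], with a lower bound linear in $s$. We know of no earlier lower bound of the form $s^{1+\Omega(1)}$ at constant distance over any finite field.

**Our results.** Let $Q(s,q,\epsilon)$ be the number of queries that an adaptive two-sided tester needs, in the worst case over $n$. Our main result (Theorem 5) is that for every $\delta>0$ there is $\epsilon_0>0$ such that
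$$Q(s,q,\epsilon)\ \ge\ s^{1-\delta}\cdot\min\{q,\ \sqrt s/\epsilon\}$$
for all sufficiently large $s$, all prime powers $q$, and all $1/s\le\epsilon\le\epsilon_0$. The characteristic is arbitrary. Consequently the bound of [10] cannot be improved to $s^{1+o(1)}q^{0.99}\,\mathrm{poly}(1/\epsilon)$, nor to $s^{1.49}\,\mathrm{poly}(\log q,1/\epsilon)$.

It can be improved to $\tilde O(sq/\epsilon)$ (Theorem 6). This needs only existing techniques, and we include it to show that the lower bound is nearly tight for $q\le\sqrt s$.

| Field | Number of queries | Reference |
|---|---|---|
| every $q$ | $\tilde O((sq)^4/\epsilon^2)$ | [10] |
| $q=O(1)$ | $\tilde\Omega(\sqrt s)$, non-adaptive | [10] |
| $q=2$ | $\tilde O(s/\epsilon^2)$ and $\Omega(s\log s)$ | [9], [4, 14] |
| every $q$ | $\tilde O(sq/\epsilon)$ | Theorem 6 |
| $q\le\sqrt s$ | $\Omega(s^{1-\delta}q)$ | Theorem 5 |
| $q\ge\sqrt s$ | $\Omega(s^{3/2-\delta})$ | Theorem 5 |

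*Table 1. The last two rows hold for every $\delta>0$, at a constant distance depending only on $\delta$.*

**Our techniques.** In the method of [4], Alice and Bob hold functions $f_A$ and $f_B$, run the tester on $f_A+f_B$, and are charged for their communication. Gap Hamming [8] has been used in this way before; see [1]. For sparse polynomials the method meets an obstacle at $\tilde O(s)$: the players can decide whether the sum is $s$-sparse by exchanging a linear sketch of their coefficient vectors of that length.

We charge them for information instead. Each player adds private random polynomials, called *masks*, to their share. A mask with about $s$ monomials holds about $sq$ random bits. We prove that it hides a small perturbation of an independent monomial until nearly that many queries have been made, and the players encode their input bits as such perturbations. The resulting conversation is long but reveals little about any input bit. By an argument of Hadar, Liu, Polyanskiy and Shayevitz [12], it cannot solve Gap Hamming.

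We must also show that about $\sqrt s$ surplus monomials put the function at constant distance from every $s$-sparse polynomial. For this we attach a short *tag* to each monomial and adapt the covering argument of [10, Theorem 36].

## 2. Preliminaries

Distance between functions is the probability that they disagree at a uniform input. A tester must accept every $s$-sparse polynomial, and reject every function at distance more than $\epsilon$ from all of them, each with probability at least $2/3$.

We write $y^S=\prod_{i\in S}y_i$ and $a^+=\max(a,0)$, and $\log$ is base 2. Entropy $H$, mutual information $I$ and divergence $D$ are in nats. Statistical distance is written $\|\cdot\|$, so Pinsker's inequality reads $D(\mathbb P\|\mathbb Q)\ge2\|\mathbb P-\mathbb Q\|^2$. For nonnegative reals $r_j$ we will use
$$\Big(1-\prod_j r_j\Big)^+\le\sum_j(1-r_j)^+.\tag{1}$$

## 3. The construction and an overview of its analysis

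This section describes the hard distributions and states the three lemmas used to analyze them. It ends with the main theorem. Complete proofs are in Appendices A–D.

### 3.1. Parameters.

Fix an integer $d\ge1$ and put
$$\epsilon_d=\tfrac1{128}\,(16(d+1))^{-d}.$$
Let $s$ be sufficiently large in terms of $d$, and let $1/s\le\epsilon\le\epsilon_d$. Set
$$k=4\lceil\log s\rceil,\qquad A=\Big\lfloor\frac s{4k}\Big\rfloor,\qquad P=\lceil s^{3/d}\rceil,\qquad N=\min\Big\{q,\Big\lfloor\frac{\epsilon_d\sqrt A}{\epsilon}\Big\rfloor\Big\}.$$
Then $N\le s^{3/2}$, and hence
$$AN\le s^{5/2},\qquad AN2^{-k}\le s^{-3/2}.\tag{2}$$
The construction assumes $q\ge k$, which gives $N\ge k$. Smaller fields are handled separately in Appendix D.

### 3.2. Tags and columns.

We work with Boolean *tag variables* $t$, indexed by $[d]\times[P]$, and Boolean *column variables* $y_1,\dots,y_N$. Each is realized as $\prod_j x_j^{q-1}$ over its own block of field variables. For a multilinear polynomial $\phi(t,y)$, let $f_\phi$ be the function of $x$ obtained by this substitution. It has no more monomials than $\phi$.

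Since $1-1/q\ge1/2$, we can choose the common size of the tag blocks so that a tag variable equals 1 with probability
$$\theta\in\Big[\frac1{16(d+1)},\frac1{8(d+1)}\Big].$$
Column blocks have size $\lfloor q/N\rfloor\ge q/(2N)$. A column variable therefore equals 0 with probability $\eta\in[1/(4N),1/N]$.

A *tag* is a set $\tau=\{(1,c_1),\dots,(d,c_d)\}$ with each $c_j\in[P]$. The next lemma converts surplus monomials into distance. It holds for any $2\le N\le q$.

**Lemma 1 (distance).** *Let $\phi=\sum_{\tau\in\mathcal T}t^\tau\phi_\tau(y)$ be a polynomial over $\mathbb F_q$, where $\mathcal T$ is a set of tags. Suppose each $\phi_\tau$ has the form $cy^S$ or $c(y^{S\triangle I_\tau}-y^S)$, with $c\neq0$ and $I_\tau\ne\emptyset$. Suppose $\phi$ has at least $s+4m$ monomials for an integer $m\ge1$, and any $m$ of the sets $I_\tau$ together cover at least $w$ columns, where $w\le N$. Then $f_\phi$ has distance at least $\theta^dw/(32N)$ from every $s$-sparse polynomial.*

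### 3.3. Masks and steps.

**Definition 2.** A *random monomial* is $t^\tau y^S$, where the tag $\tau$ and the set $S\subseteq[N]$ are uniform and independent. A *mask* is a sum of $A$ independent random monomials, viewed as an integer-valued function of $(t,y)$. A *step* is the random function $t^\tau(y^{S\triangle\{i\}}-y^S)$, where $\tau$, $S$ and $i\in[N]$ are uniform and independent.

Working over the integers only gives the tester more information, and it lets us treat all characteristics at once.

Consider a deterministic decision tree that queries an integer-valued function of $(t,y)$. Identify each leaf $\ell$ with the set of functions that reach it. For a fixed function $u$ and a mask $R$, define
$$\lambda(\ell,u)=\frac{\Pr[R+u\in\ell]}{\Pr[R\in\ell]}$$
whenever the denominator is positive.

**Lemma 3 (masking).** *Let the tree have depth at most $T$, where $1\le T\le AN$. Let $\ell$ be the leaf reached by a mask, and let $u$ be an independent step. Then, for an absolute constant $C$,*
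$$\mathbb E\,(1-\lambda(\ell,u))^+\ \le\ \gamma:=C\sqrt{\frac{dPk^3\,T}{AN}+\frac1A}.$$

### 3.4. The hard distributions.

Alice holds $\alpha\in\{0,1\}^A$ and Bob holds $\beta\in\{0,1\}^A$. The following objects are drawn independently.

1. **Private masks.** Alice draws masks $R_1,\dots,R_k$, and Bob draws masks $R_{k+1},\dots,R_{2k}$.
2. **Public signals.** For each $b\in[A]$, draw a random monomial $t^{\tau_b}y^{S_b}$ and a uniform sequence $i_{b,1},\dots,i_{b,k}$ of distinct columns. Let $I_b$ be the set of these columns.
3. **Public padding.** Let $F_0$ be a sum of $s-2kA-\lceil A-16\sqrt A\rceil$ random monomials.

The input to the tester is $f_\phi$, where, with coefficients reduced into $\mathbb F_q$,
$$\phi=F_0+\sum_{l=1}^{2k}R_l+\sum_{b=1}^A(\alpha_b-\beta_b)\,t^{\tau_b}\big(y^{S_b\triangle I_b}-y^{S_b}\big).\tag{3}$$

Let $\mu_\rho$ be the distribution in which the pairs $(\alpha_b,\beta_b)$ are independent, each bit is uniform, and $\Pr[\alpha_b\neq\beta_b]=(1-\rho)/2$. The distribution $D_{\rm YES}$ uses $\rho=24/\sqrt A$, and $D_{\rm NO}$ uses $\rho=0$.

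### 3.5. Sketch of the analysis.

**Sparsity and distance.** Each disagreement between $\alpha$ and $\beta$ adds two monomials. A draw from $D_{\rm YES}$ is typically $s$-sparse, while a draw from $D_{\rm NO}$ typically has $\Omega(\sqrt A)$ monomials too many. The sets $I_b$ are well spread, so Lemma 1 applies.

**Indistinguishability.** Each signal telescopes into $k$ steps, and each player hides one step behind each of their masks. By Lemma 3, when $T$ is small the conversation barely depends on any one coordinate of $(\alpha,\beta)$. The following variant of an inequality in [12] shows that such a conversation cannot detect the correlation.

**Lemma 4 (correlation).** *Let $\Pi$ have finite range, with $\Pr[\Pi=\pi\mid\alpha,\beta]=g_\pi(\alpha)h_\pi(\beta)$ for nonnegative functions $g_\pi,h_\pi$. Suppose that changing any one pair $(\alpha_b,\beta_b)$ changes the law of $\Pi$ by at most $\kappa$ in statistical distance. Let $\Pi_\rho$ be the law of $\Pi$ under $\mu_\rho$. Then for $0\le\rho\le1/2$,*
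$$D(\Pi_\rho\|\Pi_0)\le A\rho^2(2\kappa+\rho^2).$$

### 3.6. The main theorem.

**Theorem 5.** *For every integer $d\ge1$ there are $c_d>0$ and $s_d$ such that, for all $s\ge s_d$, all prime powers $q$ and all $1/s\le\epsilon\le\epsilon_d$,*
$$Q(s,q,\epsilon)\ \ge\ c_d\,\frac{s^{1-3/d}}{\log^7s}\,\min\Big\{q,\frac{\sqrt s}{\epsilon}\Big\}.$$

Taking $d>3/\delta$ gives the statement in the introduction.

## 4. A nearly matching upper bound

**Theorem 6.** *For all $s\ge1$, all prime powers $q$ and all $0<\epsilon\le1/2$,*
$$Q(s,q,\epsilon)=O\Big(\frac{sq}\epsilon\log^2\frac{sq}\epsilon\Big).$$

As in [10], a sparse polynomial is very close to a junta on $\tilde O(sq)$ variables. We first run Blais's junta test [3]. We then merge the variables into random blocks, in the manner of [9], and look for a sparse polynomial consistent with a sample. The proof is in Appendix E.

## 5. Conclusion

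For $q\le\sqrt s$, the cost of testing sparse polynomials at small constant distance is essentially $sq$. Up to logarithms, this is the number of variables in the approximating junta of [10].

Our bounds leave two gaps. First, the distance at which we obtain the exponent $1-\delta$ depends on $\delta$. We have not shown that $\tilde\Omega(s\min\{q,\sqrt s\})$ queries are needed at a single absolute distance. Second, Theorems 5 and 6 separate for $q\gg\sqrt s$. Is $3/2$ the right exponent there?

## A. Proof of the distance lemma

Let $g$ be an $s$-sparse polynomial in the field variables.

**Passing to Boolean variables.** A uniform $x$ can be sampled as follows. Draw $(t,y)$ from the product distribution of Section 3.2, and draw a uniform $a_j\in\mathbb F_q^*$ for every field variable. In each block, independently draw a set $Z$ distributed as the zero set of that block conditioned on being nonempty. For $j\in Z$, let $x_j$ be $a_j$ times the block's Boolean variable. For the other $j$, let $x_j=a_j$.

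Once the $a_j$ and the sets $Z$ are fixed, $f_\phi$ becomes $\phi$, and each monomial of $g$ becomes a scalar multiple of a multilinear monomial in $(t,y)$. By averaging, there is a multilinear polynomial $\psi=\sum_\sigma t^\sigma\psi_\sigma(y)$ with at most $s$ monomials such that
$$\Pr[\phi\ne\psi]\le\Pr[f_\phi\ne g].$$

**Finding deficient tags with few covers.** Let $\mathcal D$ be the set of $\tau\in\mathcal T$ for which $\psi_\tau$ has fewer monomials than $\phi_\tau$. Let $K$ count the monomials of $\psi$ whose $t$-part $\sigma$ is not in $\mathcal T$. Each $\phi_\tau$ has at most two monomials, so $s\ge K+(s+4m)-2|\mathcal D|$. That is,
$$|\mathcal D|\ge K/2+2m.$$

A monomial of $\psi$ with $t$-part $\sigma$ *covers* $\tau$ if $\sigma\supsetneq\tau$. Let $w_\tau$ be the sum of $\theta^{|\sigma|-d}$ over the monomials covering $\tau$.

Only the $K$ monomials counted above can cover a tag. One with $|\sigma|=d+j$, $j\ge1$, covers at most $\binom{d+j}{j}\le(d+1)^j$ tags. It therefore contributes at most $((d+1)\theta)^j\le1/8$ to $\sum_\tau w_\tau$. Hence
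$$\sum_{\tau\in\mathcal D}w_\tau\le K/8\le|\mathcal D|/4,$$
and $\mathcal D'=\{\tau\in\mathcal D:w_\tau\le1/2\}$ has at least $|\mathcal D|/2\ge m$ elements.

**Isolating a tag.** Fix $y$, and suppose $\phi_\tau(y)\ne\psi_\tau(y)$ for some $\tau\in\mathcal D'$. Draw the tag variables outside $\tau$. With probability at least $1-w_\tau\ge1/2$, every monomial covering $\tau$ vanishes.

In that case $\phi-\psi$ becomes a multilinear polynomial in the $d$ variables of $\tau$ whose top coefficient is $\phi_\tau(y)-\psi_\tau(y)\ne0$. It is nonzero at some Boolean point, and every such point has probability at least $\theta^d$. Thus
$$\Pr[\phi\ne\psi]\ge\tfrac12\theta^d\,\Pr_y\big[\exists\tau\in\mathcal D':\phi_\tau(y)\ne\psi_\tau(y)\big].\tag{4}$$

**The columns.** The all-ones vector $y$ has probability $(1-\eta)^N\ge1/4$. Each vector with exactly one zero has probability at least $1/(16N)$.

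Let $\tau\in\mathcal D'$. If $\phi_\tau$ has one monomial, then $\psi_\tau=0$, and the two differ at the all-ones vector. They also differ there if $\phi_\tau$ has two monomials and $\psi_\tau$ has one. In either case the last probability in (4) is at least $1/4$.

Otherwise, every $\tau\in\mathcal D'$ has two monomials in $\phi_\tau$ and has $\psi_\tau=0$. Then $\phi_\tau(y)\ne0$ whenever $y$ has a single zero and that zero lies in $I_\tau$. Since $|\mathcal D'|\ge m$, the last probability in (4) is at least $w/(16N)$. The lemma follows in both cases. ∎

## B. Proof of the masking lemma

Write $R=M_1+\dots+M_A$, where $M_a=t^{\tau_a}y^{S_a}$. The *zero set* of a query $(t,y)$ is $X=\{i:y_i=0\}$. A query is *large* if $|X|\ge2k$, and *small* otherwise.

### B.1. The view from one column.

Fix a column $i$. For $M=t^\tau y^S$, define
$$z(M)=\mathbf 1[i\notin S],\qquad v(M)=t^\tau y^{S\setminus\{i\}}(1-y_i).$$
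Then $M=t^\tau y^{S\cup\{i\}}+z(M)v(M)$. The step determined by $M$ and $i$ is
$$u_M=(1-2z(M))\,v(M).$$

Put $z_a=z(M_a)$ and $v_a=v(M_a)$. Let $W$ consist of all the $\tau_a$ and all the sets $S_a\setminus\{i\}$. Then
$$R=R_W+\sum_a z_av_a,$$
where $W$ determines $R_W$ and the $v_a$, and $z$ is uniform and independent of $W$.

Let $\mathcal X_i$ be the list of small queries with $y_i=0$ on the path to $\ell$. Let $E_i$ be the set of $a$ such that $v_a$ is nonzero at some large query on that path. Note that $E_i$ is a function of $(\ell,W)$. For $a\notin E_i$, the function $v_a$ vanishes at every query on the path outside $\mathcal X_i$.

**Claim 7.** *We have $\sum_i|\mathcal X_i|\le2kT$ and $\mathbb E\sum_i|E_i|=O(k^2T)$.*

*Proof.* The first bound holds because a small query has fewer than $2k$ zeros.

Let $\mathcal B$ be the event that some set of $k$ columns is disjoint from $S_a$ for at least $k$ indices $a$. By (2),
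$$\Pr[\mathcal B]\le N^kA^k2^{-k^2}\le1/(AN),$$
so $\mathcal B$ contributes at most 1 to the expectation. The zero set $X$ of a large query contains two disjoint $k$-sets. Outside $\mathcal B$, therefore, fewer than $2k$ indices $a$ have $|S_a\cap X|\le1$.

If $a\in E_i$, then some large query on the path has $i\in X$ and $S_a\cap X\subseteq\{i\}$. Outside $\mathcal B$, at most $2kT$ pairs $(a,i)$ arise with $S_a\cap X=\{i\}$.

It remains to count the pairs that arise with $S_a\cap X=\emptyset$. Let $\Gamma$ record the leaf and, for each large query on its path, the set of $a$ with $S_a\cap X=\emptyset$. On $\mathcal B$, set $\Gamma=\bot$ instead. The answers lie in $\{0,\dots,A\}$, so $\Gamma$ takes at most $1+(A+1)^{(2k+1)T}$ values. Hence $H(\Gamma)=O(k^2T)$.

A value $g\ne\bot$ determines the pairs being counted, say $e(g)$ of them, and forces $i\notin S_a$ for each one. So $\Pr[\Gamma=g]\le2^{-e(g)}$. With $e(\bot)=0$, this gives $\mathbb E\,e(\Gamma)\le H(\Gamma)/\ln2$. ∎

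**Claim 8.** *Let $h_i=H(\mathcal X_i,E_i)+H(\ell,z_{E_i}\mid W)$, with $z$ and $W$ defined relative to column $i$. Then*
$$\frac1N\sum_ih_i=O\Big(\frac{dPk^3T}N+1\Big).$$

*Proof.* A small query can be written with $dP+O(k^2)$ bits, and an index $a$ with $k$ bits. Thus
$$H(\mathcal X_i,E_i)=O\big(dPk^2\,\mathbb E|\mathcal X_i|+k\,\mathbb E|E_i|+1\big).$$

Given $W$, encode $(\ell,z_{E_i})$ by walking down the tree. At a query with $y_i=1$, the answer is determined by $W$. At a small query with $y_i=0$, write the answer using $k$ bits. At a large query with $y_i=0$, write each $z_a$ that has not yet been written and whose $v_a$ is nonzero there; these bits determine the answer.

This is a prefix-free code of length $k|\mathcal X_i|+|E_i|$. Now apply Claim 7. ∎

### B.2. Absorbing a step into the mask.

Keep $i$ fixed. For $j\in[A]$, let $U_j=\{1,\dots,j-1\}\setminus E_i$. For a function $u$, let $n_j(u)$ count the vectors $z'\in\{0,1\}^{U_j}$ such that
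$$u+\sum_{a\in U_j}(z'_a-z_a)v_a=0\quad\text{at every query in }\mathcal X_i.$$
Clearly $n_j(0)\ge1$. Define
$$\Phi_j(M)=\Big(1-\frac{n_j(u_M)}{n_j(0)}\Big)^+\in[0,1].$$
The function $\Phi_j$ is determined by $(\mathcal X_i,E_i,M_1,\dots,M_{j-1})$. Let $M_0$ be a random monomial independent of $M_1,\dots,M_A$. We prove three inequalities.

**Step 1: restricting to a few mask bits.** For every $j$,
$$\mathbb E\,(1-\lambda(\ell,u_{M_0}))^+\le\mathbb E\,\Phi_j(M_0)+T2^{-k}.\tag{5}$$

At a given large query, $u_{M_0}$ is nonzero with probability at most $2^{-(2k-1)}\le2^{-k}$. Since $M_0$ is independent of $\ell$, this accounts for the last term. So fix a leaf $\ell$ and a value $u$ of $u_{M_0}$ that vanishes at all large queries of $\ell$.

Partition the outcomes $(W,z)$ into cells by fixing $W$ and the bits $z_a$ with $a\notin U_j$, where $U_j$ is computed from $W$ and the fixed leaf. All outcomes are equally likely. Consider a cell containing an outcome with $R\in\ell$, and compute $n_j$ at that outcome.

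Both $u$ and the $v_a$ with $a\in U_j$ vanish at the queries of $\ell$ outside $\mathcal X_i$. So exactly $n_j(0)$ outcomes in the cell have $R\in\ell$, and exactly $n_j(u)$ have $R+u\in\ell$. Summing over these cells gives
$$\lambda(\ell,u)\ge\mathbb E\big[n_j(u)/n_j(0)\ \big|\ R\in\ell\big].$$
Since $r\mapsto(1-r)^+$ is convex and nonincreasing, (5) follows.

**Step 2: replacing the fresh monomial by one from the mask.** We have
$$\frac1A\sum_j\big(\mathbb E\,\Phi_j(M_0)-\mathbb E\,\Phi_j(M_j)\big)\le\sqrt{h_i/A}.\tag{6}$$

This is a generalization bound via mutual information, in the style of [15]. The divergence of the law of $(\mathcal X_i,E_i,M_{<j},M_j)$ from that of $(\mathcal X_i,E_i,M_{<j},M_0)$ equals $I(M_j;\mathcal X_i,E_i\mid M_{<j})$, where $M_{<j}=(M_1,\dots,M_{j-1})$. By the chain rule these terms sum to at most $H(\mathcal X_i,E_i)\le h_i$. Pinsker's inequality and concavity of the square root give (6).

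**Step 3: most mask bits remain unknown.** We have
$$\frac1A\sum_j\mathbb E\,\Phi_j(M_j)\le\sqrt{2h_i/A}.\tag{7}$$

Let $G_j=(W,\ell,z_{E_i},z_{>j})$ and $p_j(c)=\Pr[z_j=c\mid G_j]$. Suppose $j\notin E_i$. Given $G_j$, the bits indexed by $U_j\cup\{j\}$ are uniform among the assignments that reproduce the answers on $\mathcal X_i$. Of these assignments, $n_j(0)$ have the actual value of $z_j$. Flipping $z_j$ adds $u_{M_j}$ to the mask, so $n_j(u_{M_j})$ have the opposite value. Therefore
$$\Phi_j(M_j)=\Big(1-\frac{p_j(1-z_j)}{p_j(z_j)}\Big)^+,\qquad \mathbb E[\Phi_j(M_j)\mid G_j]=|p_j(0)-p_j(1)|.$$

If $j\in E_i$, then $|p_j(0)-p_j(1)|=1\ge\Phi_j(M_j)$. In all cases, Pinsker's inequality gives
$$\mathbb E\,\Phi_j(M_j)\le\sqrt{2I(z_j;G_j)}.$$
Finally, $I(z_j;G_j)=I(z_j;\ell,z_{E_i}\mid W,z_{>j})$, and these terms sum to at most $H(\ell,z_{E_i}\mid W)\le h_i$. This proves (7).

**Conclusion.** Average (5) over $j$ and apply (6) and (7):
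$$\mathbb E\,(1-\lambda(\ell,u_{M_0}))^+\le3\sqrt{h_i/A}+T2^{-k}.$$
By (2), $T2^{-k}\le1/A$. Averaging over $i$ and using Claim 8 proves Lemma 3. ∎

## C. Proof of the correlation lemma

We follow the approach of [12], which compares $I(\alpha;\beta)$ with $I(\alpha;\beta\mid\Pi)$. All mutual informations below are under $\mu_\rho$.

The divergence between the laws of $(\alpha,\beta,\Pi)$ under $\mu_\rho$ and under $\mu_0$ is
$$I(\alpha;\beta)=A\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}\le A\Big(\frac{\rho^2}2+\rho^4\Big).$$
Under $\mu_0$, the inputs are independent given $\Pi$. The divergence of a joint law from any product law is at least its mutual information. So the chain rule gives
$$D(\Pi_\rho\|\Pi_0)\le I(\alpha;\beta)-I(\alpha;\beta\mid\Pi).\tag{8}$$
With $Z_b=(\Pi,\alpha_{<b},\beta_{>b})$, the chain rule also gives
$$I(\alpha;\beta\mid\Pi)\ge\sum_bI(\alpha_b;\beta_b\mid Z_b).$$

Fix $b$. For a value $z$ of $Z_b$, put
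$$r_{xy}=\frac{\Pr[Z_b=z\mid\alpha_b=x,\beta_b=y]}{\Pr[Z_b=z]}.$$
Given $(\alpha_{<b},\beta_{>b})$, the vectors $\alpha_{>b}$ and $\beta_{<b}$ and the pair $(\alpha_b,\beta_b)$ are independent. Hence $r_{xy}$ is a function of $x$ times a function of $y$, and $r_{00}r_{11}=r_{01}r_{10}$.

The conditional law of $(\alpha_b,\beta_b)$ is $p_{xy}=r_{xy}(1+(-1)^{x+y}\rho)/4$. Its statistical distance from the product of its marginals is
$$2|p_{00}p_{11}-p_{01}p_{10}|=\tfrac\rho2\,r_{00}r_{11}.$$
By Pinsker's inequality and (1),
$$I(\alpha_b;\beta_b\mid Z_b)\ge\frac{\rho^2}2\,\mathbb E\,(r_{00}r_{11})^2\ge\frac{\rho^2}2\Big(1-2\,\mathbb E(1-r_{00})^+-2\,\mathbb E(1-r_{11})^+\Big).$$

Now $\mathbb E(1-r_{xy})^+$ is the statistical distance between the law of $Z_b$ and its law given $(\alpha_b,\beta_b)=(x,y)$. By hypothesis this is at most $\kappa$. So $I(\alpha;\beta\mid\Pi)\ge A\rho^2(1-4\kappa)/2$, and (8) completes the proof. ∎

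## D. Proof of Theorem 5

Assume first that $q\ge k$. Let a tester make $T$ queries. We may assume $1\le T\le AN$, since a larger $T$ already satisfies the theorem.

### D.1. The tester distinguishes the two distributions.

Let $\Delta$ be the Hamming distance between $\alpha$ and $\beta$. The polynomial (3) has at most
$$s-\lceil A-16\sqrt A\rceil+2\Delta$$
monomials, with equality if all the tags drawn are distinct. By Chebyshev's inequality, $\Delta$ is within $4\sqrt A$ of its mean with probability at least $63/64$.

Under $D_{\rm YES}$ the mean is $A/2-12\sqrt A$. So $f_\phi$ is $s$-sparse with probability at least $63/64$.

Under $D_{\rm NO}$, put $m=\lceil\sqrt A\rceil$ and consider three events.

- *All tags are distinct.* At most $2s$ tags are drawn from $P^d\ge s^3$ possibilities, so this fails with probability at most $2/s$.
- *$\Delta\ge A/2-4\sqrt A$.* This fails with probability at most $1/64$.
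- *Any $m$ of the sets $I_b$ cover more than $\min\{m,\lfloor N/2\rfloor\}$ columns.* A fixed set of that size contains $I_b$ with probability at most $2^{-k}$. By (2), this event fails with probability at most $N^mA^m2^{-km}\le s^{-3/2}$.

When all three hold, $\phi$ has at least $s+8\sqrt A-1\ge s+4m$ monomials. Lemma 1 applies with $w=\min\{\sqrt A,N/2\}$. Since $\theta^d\ge128\epsilon_d$ and $\sqrt A/N\ge\epsilon/\epsilon_d$, the distance from $s$-sparse polynomials is at least
$$\frac{\theta^d}{64}\min\Big\{1,\frac{\sqrt A}N\Big\}\ge2\epsilon.$$

The tester therefore accepts with probability at least $\frac23\cdot\frac{63}{64}$ under $D_{\rm YES}$, and at most $\frac13+\frac1{64}+o(1)$ under $D_{\rm NO}$. Fix its coins so that these probabilities differ by at least $1/4$.

### D.2. The protocol.

Put $S_{b,l}=S_b\triangle\{i_{b,1},\dots,i_{b,l}\}$ and
$$u_{b,l}=t^{\tau_b}\big(y^{S_{b,l}}-y^{S_{b,l-1}}\big).$$
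Each $S_{b,l}$ is uniform and independent of the column sequence. So both $u_{b,l}$ and $-u_{b,l}$ are distributed as steps. For $l\in[k]$, define the integer-valued functions
$$F_l=R_l+\sum_b\alpha_bu_{b,l},\qquad F_{k+l}=R_{k+l}-\sum_b\beta_bu_{b,l}.$$
By telescoping, $\phi=F_0+F_1+\dots+F_{2k}$.

When the tester queries $x$, the players compute the corresponding point $(t,y)$. Alice announces the values of $F_1,\dots,F_k$ there, and Bob announces those of $F_{k+1},\dots,F_{2k}$. These values determine $f_\phi(x)$.

Let $\Pi$ consist of the public objects and all announcements. The players' masks are independent, so $\Pi$ has the product form required by Lemma 4. It also determines the tester's output. For $\rho=24/\sqrt A$, Pinsker's inequality gives
$$D(\Pi_\rho\|\Pi_0)\ge1/8.\tag{9}$$

### D.3. The protocol hides each coordinate.

Fix $b$, the inputs outside coordinate $b$, and all public objects except signal $b$. Up to fixed shifts, the announcements are values of $R_l+u_l$ for $l\in[2k]$, where $u_l=\alpha_bu_{b,l}$ and $u_{k+l}=-\beta_bu_{b,l}$ for $l\in[k]$.

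A sequence of announcements determines the queries, and prescribes the values of each of these $2k$ functions there. Let $\ell_l$ be the set of functions taking the values prescribed for the $l$-th. Given signal $b$, the sequence has probability
$$\prod_l\Pr[R_l+u_l\in\ell_l].$$

Let $\mathbb E_{00}$ denote expectation when $\alpha_b=\beta_b=0$. By (1), the statistical distance between the law of $\Pi$ in that case and its law for any other value of the pair is
$$\mathbb E_{00}\Big(1-\prod_l\lambda(\ell_l,u_l)\Big)^+\le\sum_l\mathbb E_{00}\,(1-\lambda(\ell_l,u_l))^+.$$

Consider the $l$-th term, and fix all masks except $R_l$. When $\alpha_b=\beta_b=0$, the protocol is then a decision tree of depth at most $T$ on $R_l$, with leaf $\ell_l$. This tree does not depend on signal $b$, and $u_l$ is either zero or an independent step. Lemma 3 bounds the term by $\gamma$.

Averaging over the other public objects and using the triangle inequality, Lemma 4 applies with $\kappa=4k\gamma$. Together with (9),
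$$\frac18\le576\Big(8k\gamma+\frac{576}A\Big).$$
Hence $\gamma=\Omega(1/k)$. Since $1/A=o(1/k^2)$, it follows that
$$T=\Omega\Big(\frac{AN}{dPk^5}\Big).$$
Finally, $A=\Theta(s/k)$, $P\le2s^{3/d}$, and $N=\Omega_d(\min\{q,\sqrt s/\epsilon\}/\sqrt k)$. This proves the theorem for $q\ge k$.

### D.4. Small fields.

If $q<k$, it suffices to prove $T=\Omega(s/\log s)$. We use the disjointness reduction of [4], with Lemma 1 supplying the distance.

Let $h=\lfloor s/4\rfloor$. Deciding whether two $h$-subsets of $[4h]$ are disjoint requires $\Omega(h)$ bits of randomized communication [13]. Give each element of $[4h]$ two tags of its own. Let $\phi$ be the sum of $t^\tau$ over the tags of Alice's elements, minus the same sum for Bob, plus $s+4-4h$ monomials $t^\tau$ with further distinct tags.

If the sets intersect, $\phi$ is $s$-sparse. If they are disjoint, it has $s+4$ monomials, and Lemma 1 with $m=1$ and $N=w=2$ gives distance at least $4\epsilon_d$. Each query costs $O(\log s)$ bits, so $T=\Omega(s/\log s)$. ∎

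## E. Proof of Theorem 6

We use the following result, together with the form of its algorithm.

**Fact 9 (Blais [3]).** *For functions on a finite product domain with finite range, there is a test making $O(J/\epsilon+J\log(J/\epsilon))$ queries that always accepts $J$-juntas and, with probability at least $2/3$, rejects functions $\epsilon$-far from $J$-juntas. It splits the coordinates into $\mathrm{poly}(J/\epsilon)$ parts and runs $O(J/\epsilon)$ rounds. Each round draws fresh uniform inputs $x,x'$. It then searches the sequence of hybrids obtained from $x$ by copying from $x'$, one at a time, the parts not yet found relevant.*

Let $\zeta=(\epsilon/(sq))^{C'}$ for a sufficiently large absolute constant $C'$. Put $L=\lceil q\ln(s/\zeta)\rceil$ and $J=sL$. Let $r$ be the least multiple of $q$ that is at least $100J^2/\epsilon$, and let $\mathcal Y\subseteq\mathbb F_q^r$ be the set of vectors with exactly $r/q$ zeros.

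A *candidate* is an $s$-sparse polynomial on $\mathbb F_q^r$ in which each monomial involves at most $L$ variables. There are at most $q^s(rq)^J$ candidates. The tester is as follows.

1. Run the $J$-junta test with distance $\epsilon/100$, and reject if it rejects.
2. Draw a uniform map $\pi:[n]\to[r]$ and a uniform $a\in(\mathbb F_q^*)^n$. Define $x(y)_j=a_jy_{\pi(j)}$.
3. Query $f(x(y))$ at $M=\lceil(2/\epsilon)\ln(100q^s(rq)^J)\rceil$ independent uniform points $y\in\mathcal Y$. Accept if some candidate agrees with all the answers.

The number of queries is as claimed. For each fixed $y\in\mathcal Y$, the point $x(y)$ is uniform in $\mathbb F_q^n$ over the choice of $(\pi,a)$.

**Completeness.** Let $f$ be $s$-sparse, and obtain $f'$ by deleting the monomials with more than $L$ variables. Then $f'$ is a $J$-junta at distance at most $s(1-1/q)^L\le\zeta$ from $f$. The tester always accepts $f'$, because $f'(x(y))$ is a candidate.

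The run on $f'$ queries only points from a list of $\mathrm{poly}(J/\epsilon)$ points, each uniformly distributed. So the run on $f$ differs from it with probability at most $\zeta\cdot\mathrm{poly}(J/\epsilon)\le1/100$.

**Soundness.** Let $f$ be $\epsilon$-far from $s$-sparse polynomials. If $f$ is $\epsilon/100$-far from $J$-juntas, Step 1 rejects with probability at least $2/3$.

Otherwise, fix a junta $g$ on a set $K$ of at most $J$ coordinates, within distance $\epsilon/100$ of $f$. With probability at least $0.99$, the map $\pi$ is injective on $K$. By Markov's inequality, with probability at least $0.9$,
$$\Pr_{y\in\mathcal Y}[f(x(y))\ne g(x(y))]\le\epsilon/10.$$
Assume both events, and let $G$ be a candidate.

Under the uniform distribution on $\mathbb F_q^r$, the functions $G(y)$ and $g(x(y))$ disagree with probability at least $0.99\epsilon$. If they did not, we could fix the coordinates outside $\pi(K)$ and substitute $y_{\pi(j)}=x_j/a_j$ for $j\in K$. This would give an $s$-sparse polynomial within $0.99\epsilon$ of $g$, and so within $\epsilon$ of $f$.

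The disagreement depends on at most $2J$ coordinates. On these coordinates the uniform distributions on $\mathcal Y$ and on $\mathbb F_q^r$ are within $\binom{2J}2/r\le\epsilon/50$, by comparing sampling with and without replacement. So $G(y)$ disagrees with $f(x(y))$ on more than an $\epsilon/2$ fraction of $\mathcal Y$.

By a union bound, some candidate survives Step 3 with probability at most $1/100$. The tester therefore rejects with probability at least $0.88$. ∎
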